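# HOW FAR MAXIMUM LIKELIHOOD CAN FALL BEHIND THE MINIMAX RATE IN THE CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hellinger rates when the kernel and the mixing distribution are supported in $[0,1]$. A perturbation of the kernel $2x$, arbitrarily small in variation and with no new discontinuity, gives a model with minimax rate $n^{-1/3}$ in which, at one fixed mixing distribution, the maximum likelihood estimator converges at the rate $n^{-1/4}$ up to logarithms. No kernel of bounded variation gives a slower rate than $n^{-1/4}$. For kernels of Hölder smoothness $s>0$ on the line, the maximal error of the estimator is at most $O(n^{1/(4s+4)}\log n)$ times the minimax error. An example with uniform mixing distribution attains this exponent along a subsequence.

**Keywords:** maximum likelihood estimator, convolution model, Hellinger distance, minimax rate, lower bound.

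**Mathematics Subject Classification:** 62G07, 62G20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution $P$ and density
$$f_0\in\mathcal F=\{f_\theta=k_0*\theta:\ \theta\in\Theta\},\qquad k*\theta(x)=\int k(x-y)\,d\theta(y).$$
Here $\Theta$ is the set of probability measures on $[0,1]$. The kernel $k_0$ is a known, bounded, upper semicontinuous density vanishing outside $[0,1]$. A maximum likelihood estimator (MLE) $\hat f_n=f_{\hat\theta}$ then exists, and our statements hold for every measurable choice of it. For non-negative integrable functions put $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. We compare the minimax error $r_n$ with the maximal error $\hat r_n$ of the MLE:
$$r_n^2=\inf_{\tilde f_n}\sup_{\theta}\mathbb E_\theta h^2(\tilde f_n,f_\theta),\qquad \hat r_n^2=\sup_{\theta}\mathbb E_\theta h^2(\hat f_n,f_\theta).$$

Van de Geer [6] bounded $h(\hat f_n,f_0)$ by a truncation term plus
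$$n^{-(2+w)/(4+4w)}\rho_n^{w/(2+2w)},\tag{1}$$
where $w$ is the covering exponent of the translates of $k_0$, and $\rho_n$ bounds the $L_2(P)$-norm of their truncated envelope divided by $f_0$. Majerski [9] showed that $w=2$ should be used for the kernels $2x$ and $3-12x(1-x)$. For mixing densities bounded away from zero and infinity, he thereby replaced the rate $n^{-3/8}(\log n)^{1/8}$ asserted in [6, 7] by $n^{-1/3}(\log n)^{1/6}$. His covering bound extends to all kernels of bounded variation. We ask whether his rate extends with it, at least when some estimator attains that rate.

The MLE is minimax in rate for Gaussian location mixtures with sub-Gaussian mixing distributions [13]. On the other hand, Birgé and Massart [5] showed that minimum contrast estimators can be suboptimal when the entropy integral diverges. The idea of misleading the likelihood by narrow peaks in specially designed families is also old; see Bahadur [1] and Birgé [4]. We do not know of an earlier polynomial gap between $\hat r_n$ and $r_n$ for the mixtures of translates of one bounded kernel on an interval.

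The rest of this section collects standard tools. Section 2 gives a kernel close to $2x$ for which $r_n\asymp n^{-1/3}$, while $\hat r_n$ is of order $n^{-1/4}$ up to logarithms. Section 3 finds the largest possible exponent of $\hat r_n/r_n$ for each degree of Hölder smoothness.

We write $P_n$ for the empirical measure, $F_\theta$ for the distribution function of $\theta$, and $H(\delta,\mathcal F,h)$ for the Hellinger $\delta$-entropy. Positive constants $c,C$ may depend on the kernel, but not on $n$. We fix an even $C^\infty$ function $\varphi\ge0$, supported in $[-1,1]$ and non-increasing on $[0,\infty)$, with $\varphi(0)=1$. Three known facts will be used.

**(A)** For every $f\in\mathcal F$, $\sum_i f(X_i)/\hat f_n(X_i)\le n$. Equality holds for $f=k_0(\cdot-y)$ at $\hat\theta$-almost every $y$ [8].

**(B)** Uniformly bounded monotone functions on a bounded interval have entropy with bracketing at most $C/\delta$ in $L_1$ and in $L_2$ [12, Theorem 2.7.5]. The same follows for uniformly bounded functions of uniformly bounded variation.

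**(C)** If $n\delta^2\ge\max\{1,H(\delta,\mathcal F,h)\}$, then $r_n\le C\delta$ with a universal $C$ [3, 4].

We also use the lemmas of Fano, Assouad and Varshamov–Gilbert [11, Chapter 2]. Testing between mixtures of two distinct translates, in proportions $1/2$ and $1/2+cn^{-1/2}$, shows that always
$$r_n\ge cn^{-1/2}.\tag{2}$$

The next lemma is a standard bracketing argument (compare [14]). We include it because both conclusions are needed later.

**Lemma 1.** *If $k_0$ has bounded variation, then $\hat r_n\le Cn^{-1/4}$, and with probability tending to one*
$$\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f_0(X_i)}\le C\sqrt n.$$

*Proof.* By (B), there are at most $e^{C\sqrt n}$ functions $u$ with $\int u\le1+n^{-1/2}$ such that each $f\in\mathcal F$ lies below one of them. Hence $\mathbb E\prod_i(\hat f_n/f_0)(X_i)\le e^{C\sqrt n}$, and Markov's inequality gives the second claim.

If $h(\hat f_n,f_0)\ge t\ge2n^{-1/4}$, the corresponding $u$ satisfies $h(u,f_0)\ge t/2$ and $\prod_i\sqrt{u/f_0}\,(X_i)\ge1$. For such $u$ we have $\int\sqrt{uf_0}\le1+n^{-1/2}-t^2/4$. The event therefore has probability at most $\exp(C\sqrt n-nt^2/4)$, which gives the first claim. □

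## 2. CONVOLUTION MODEL WITH A NEARLY MONOTONIC KERNEL

Fix $\varepsilon\in(0,1)$ and flatten the kernel $2x$ at the origin:
$$b(x)=2xe^{-\varepsilon/x}\mathbf 1_{(0,1]}(x).$$
For $j\ge1$ let $t_j=2^{-j}$, $\eta_j=\exp(-t_j^{-2})$ and $L_j=\lceil1/\eta_j\rceil$. Define the peaks
$$p_j(x)=\frac{\varepsilon t_j}{L_j}\sum_{l=1}^{L_j}\varphi\Big(\frac{2^l(x-t_j)}{\eta_j}\Big).$$
Each $p_j$ is unimodal, has height $p_j(t_j)=\varepsilon t_j$, and vanishes for $|x-t_j|\ge\eta_j$. With $Z$ the normalizing constant, put
$$k_0=\frac1Z\Big(b+\sum_{j\ge1}p_j\Big).\tag{3}$$
This kernel is absolutely continuous on $(-\infty,1]$ and infinitely differentiable on $(0,1)$. The total variation of $k_0(x)-2x\mathbf 1_{[0,1]}(x)$ tends to zero with $\varepsilon$.

For $m\ge20$, let $G_m$ be the union of the open intervals of radius $2^{-m}m^{-2}$ centered at the points of $2^{-m}\mathbb Z\cap[m^{-3},\infty)$. Let $\theta_0$ be the uniform distribution on
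$$\Gamma=[0,1]\setminus\bigcup_{m\ge20}G_m .$$

**Theorem 1.** *For the kernel (3), $r_n\asymp n^{-1/3}$ and $\hat r_n\le Cn^{-1/4}$. If $f_0=k_0*\theta_0$, then*
$$P\Big(h(\hat f_n,f_0)\ge n^{-1/4}(\log n)^{-18}\Big)\longrightarrow1\qquad\text{as }n\to\infty.$$

Near the origin $f_0$ is so small that the likelihood gains by placing a peak on individual observations. We shall show that this forces $\hat\theta$ into the gaps of $\Gamma$, and that the jump of $k_0$ at $1$ turns this displacement into Hellinger error.

The peaks contribute little to the entropy, because their height is spread over many scales. The sum $\sum_l|2^{-l}z\,\hat\varphi(2^{-l}z)|$ is bounded in $z$, so the Fourier transform of $p_j$ satisfies $|\omega\hat p_j(\omega)|\le C\eta_j$. By Plancherel's identity,
$$\|p_j*(\theta-\theta')\|_2\le C\eta_j\|F_\theta-F_{\theta'}\|_2,\qquad\theta,\theta'\in\Theta.\tag{4}$$

**Lemma 2.** *For the kernel (3), $H(\delta,\mathcal F,h)\le C/\delta$ and*
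$$h(f_\theta,f_{\theta'})\ge c\|F_\theta-F_{\theta'}\|_1.\tag{5}$$
*Moreover, $r_n\asymp n^{-1/3}$.*

*Proof.* First, $\sqrt{b*\theta}$ has uniformly bounded variation. Indeed, suppose that $\theta$ has mass at most one and is carried by $[a,a+1/2]$. Then $b*\theta$ is non-decreasing up to $1+a$. After that point, $e^{-Cx}\,b*\theta(x)$ is non-increasing, because $b'/b$ is bounded on $[1/2,1]$. A general $\theta$ is a sum of two such measures, and we use
$$\Big|\sqrt{\textstyle\sum a_i}-\sqrt{\textstyle\sum a_i'}\Big|\le\sum\big|\sqrt{a_i}-\sqrt{a_i'}\big|.\tag{6}$$

For each $j$, divide $[0,1]$ into $2^{j+2}$ intervals $T$ of length $t_j/4$. Write $\theta=\sum_Tw_T^2\theta_T$, where $w_T\in[0,1]$ and $\theta_T$ is a probability measure on $T$. On $T+\operatorname{supp}p_j$ we have
$$b*\theta\ge w_T^2\,b(t_j/2)\ge cw_T^2\eta_j.$$
In the expression $b*\theta+\sum_{j,T}w_T^2\,p_j*\theta_T$, first replace every $\theta_T$ by $\theta'_T$, using this lower bound and (4). Then replace the weights and $b*\theta$, using (6). The result is
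$$h(f_\theta,f_{\theta'})\le C\|\sqrt{b*\theta}-\sqrt{b*\theta'}\|_2+C\sum_{j,T}\eta_j^{1/2}\big(\|F_{\theta_T}-F_{\theta'_T}\|_2+|w_T-w'_T|\big).$$
Approximate $\sqrt{b*\theta}$ to accuracy $\delta$, and each pair $(F_{\theta_T},w_T)$ of level $j$ to accuracy $\delta8^{-j}\eta_j^{-1/2}$. Only finitely many levels need more than one ball. By (B), we obtain a $C\delta$-covering of $\mathcal F$ with entropy at most
$$\frac C\delta\Big(1+\sum_j16^j\eta_j^{1/2}\Big)\le\frac C\delta.$$
Now (C) gives $r_n\le Cn^{-1/3}$.

Let $D=F_\theta-F_{\theta'}$, and let $k_0'$ be the derivative of $k_0$ on $(0,1)$. Then $f_\theta-f_{\theta'}=k_0'*D-k_0(1)D(\cdot-1)$ almost everywhere. Hence, for $\lambda>0$,
$$\int|f_\theta-f_{\theta'}|e^{\lambda(x-1)}dx\ge\Big(k_0(1)-\int_0^1|k_0'(z)|e^{\lambda(z-1)}dz\Big)\int|D(y)|e^{\lambda y}dy.$$
The bracket is positive for large $\lambda$. Since $\|f-g\|_1\le2\sqrt2\,h(f,g)$ for densities, (5) follows.

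Finally, divide $[1/2,3/4]$ into $M=\lceil n^{1/3}\rceil$ equal cells. On each cell perturb the uniform mixing density by $\pm1/2$ on the left half and by the opposite amount on the right half. The resulting $2^M$ densities $f_\theta$ agree outside $[1/2,7/4]$ and are bounded below on that interval. If two sign vectors differ in one place, then $h^2\le C\|D\|_2^2\le CM^{-3}\le C/n$. If they differ in $d$ places, then $h\ge cdM^{-2}$ by (5). Assouad's lemma gives $r_n\ge c/M$. □

**Lemma 3.** *Let $f_0=k_0*\theta_0$.*

*(i) If $u$ is small enough, then $\theta_0(J)\asymp|J|$ for every interval $J\subset[0,u]$ with $|J|\ge u^3$.*

*(ii) $f_0(x)\asymp x^2b(x)$ on $(0,1]$, and $f_0\ge c$ on $[1,3/2]$.*

*(iii) If $\theta\in\Theta$ coincides with $\theta_0$ outside $[0,1/2]$, then $\int(f_\theta-f_0)^2/f_0\le C\|F_\theta-F_{\theta_0}\|_\infty^2$.*

*Proof.* For every interval $J$,
$$|G_m\cap J|\le2m^{-2}|J|+4\cdot2^{-m}.$$
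Summation shows that $\Gamma\cap[1/2,3/4]$ has positive measure. In particular $\theta_0$ is well defined and has a bounded density. The set $G_m$ meets $[0,u]$ only if $m\ge(2u)^{-1/3}$, and summation over these $m$ gives (i).

The bound on $[1,3/2]$ follows from $\theta_0[1/2,3/4]>0$. Let $x\le1$. We have $b(x-y)\ge cb(x)$ for $0\le y\le x^2/2$, and $\theta_0[0,x^2/2]\ge cx^2$ by (i). This gives the lower bound in (ii). For the upper bound, $b'(z)\ge\varepsilon b(z)/z^2$ implies $\int_0^xb\le Cx^2b(x)$. Only peaks with $t_j\le2x$ contribute to $f_0(x)$, and together they contribute at most $Ce^{-1/(4x^2)}\le Cx^2b(x)$.

For (iii), put $d=\|F_\theta-F_{\theta_0}\|_\infty$. Integration by parts bounds $|b*(\theta-\theta_0)|$ by $d\,b(x)$ on $(0,1)$ and by $Cd$ on $[1,3/2]$. The function vanishes elsewhere, so by (ii) its norm in $L_2(dx/f_0)$ is at most $Cd$. The function $p_j*(\theta-\theta_0)$ is supported in $[t_j/2,3/2]$, where $f_0\ge c\eta_j$. By (4), its norm is at most $C\eta_j^{1/2}d$. These bounds are summable. □

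*Proof of Theorem 1.* By Lemmas 1 and 2, only the last assertion remains.

*Step 1. Selection of observations.* Choose the integer $m$ so that $\ell=2^{-m}\in(n^{-1/4}/2,n^{-1/4}]$, and define $x_n$ by $b(x_n)=m^{-5}n^{-1/2}$. Then $m\asymp\log n$ and $x_n\asymp1/m$.

Near $x_n$ the points $t_j$ are at least $c/m$ apart. We can therefore choose an interval $I\subset[x_n,x_n+5m^{-2}]$ which has length at least $m^{-2}$, is at distance at least $m^{-2}$ from every $t_j$, and is a union of cells $[q\ell,(q+1)\ell)$ with $q\in\mathbb Z$. Since $b'/b\asymp m^2$ near $x_n$, Lemma 3(ii) gives
$$b\asymp m^{-5}n^{-1/2},\qquad f_0\asymp m^{-7}n^{-1/2}\qquad\text{on }I.\tag{7}$$
Put
$$A=\{x\in I:\operatorname{dist}(x,\ell\mathbb Z)\le\ell m^{-2}/4\},\qquad S=\{i:X_i\in A\}.$$
In each cell of $I$, the expected number of observations from $A$ is of order $n^{1/2}\ell m^{-9}$. By Chernoff's inequality, with probability tending to one all these counts are within a factor two of their means. We work on this event. In particular, $|S|\le\sqrt n$.

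*Step 2. A competitor.* Take $j$ with $t_j\in(x_n/4,x_n/2]$. For each cell $T\subset I$, remove half of the measure $\theta_0$ on $T-t_j$. Distribute the removed mass equally among the points $X_i-t_j$ with $X_i\in A\cap T$. Call the new measure $\theta_1$, its atoms' masses $a_i$ ($i\in S$), and put $f_1=f_{\theta_1}$. By Lemma 3(i) and Step 1,
$$\sum_{i\in S}a_i\asymp m^{-2},\qquad a_i\le Cm^9n^{-1/2}.\tag{8}$$
Also $f_1\ge f_0/2$ everywhere. Since $p_j(t_j)\asymp1/m$,
$$f_1(X_i)\ge\tfrac12f_0(X_i)+ca_i/m,\qquad i\in S.$$
Apply (A) to $f_1$, and use $z\ge1+\log z$ on all terms except those containing $a_i$. This yields
$$\frac cm\sum_{i\in S}\frac{a_i}{\hat f_n(X_i)}\le\sum_{i=1}^n\log\frac{\hat f_n}{f_0}(X_i)+|S|\log2+\sum_{i\notin S}\log\frac{f_0}{f_1}(X_i).\tag{9}$$

To bound the last sum, condition on $S$ and on $(X_i)_{i\in S}$. Then $f_1$ is fixed, and the other observations are independent with law $P(\cdot\mid A^c)$. Let $u=f_1/f_0-1\ge-1/2$. Mass was moved only within cells, so $\|F_{\theta_1}-F_{\theta_0}\|_\infty\le C\ell$. Lemma 3(iii) gives $\int u^2dP\le Cn^{-1/2}$. As $\int u\,dP=0$,
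$$\Big|\int_{A^c}u\,dP\Big|\le\Big(P(A)\int u^2dP\Big)^{1/2}\le Cn^{-1/2}.$$
The last sum in (9) is at most $\sum_{i\notin S}(u^2-u)(X_i)$, which is $O_P(\sqrt n)$ by the inequalities of Markov and Chebyshev. Together with Lemma 1, this shows that with probability tending to one
$$\sum_{i\in S}a_i/\hat f_n(X_i)\le m^2\sqrt n.$$

For a small constant $c_1$, the indices with $\hat f_n(X_i)<c_1m^{-4}n^{-1/2}$ therefore carry at most half of $\sum a_i$. By (8), at least $cn^{1/2}m^{-11}$ indices of $S$ satisfy the opposite inequality. At these observations the contribution of $b$ is negligible, because $b*\hat\theta(X_i)\le b(X_i)\le Cm^{-5}n^{-1/2}$ by (7). Consequently,
$$\sum_{l\ge1}\int\sum_{i\in S}p_l(X_i-y)\,d\hat\theta(y)\ge cm^{-15}.\tag{10}$$

*Step 3. The MLE charges the gaps.* With probability tending to one, the observations are at least $n^{-3}$ apart. Suppose that $p_l(X_i-y)>0$ for some $i\in S$ and $y\ge0$. Then $t_l\le2X_i\le C/m$, so $\eta_l\le e^{-cm^2}$. Thus, for given $l$ and $y$, there is at most one such $i$. The choice of $I$ also gives $X_i-t_l\ge m^{-2}$.

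If moreover $l\le m$, then $t_l\in\ell\mathbb Z$. Hence $y$ lies within $\ell m^{-2}/2$ of a point of $\ell\mathbb Z\cap[m^{-3},\infty)$, and so belongs to
$$G=\{y:\operatorname{dist}(y,\Gamma)\ge\ell m^{-2}/2\}.$$
The left side of (10) is therefore at most $\hat\theta(G)\sum_{l\le m}t_l+\sum_{l>m}t_l\le\hat\theta(G)+\ell$. It follows that $\hat\theta(G)\ge cm^{-15}$.

The function $\operatorname{dist}(\cdot,\Gamma)$ is 1-Lipschitz and vanishes $\theta_0$-almost everywhere. Hence
$$\|F_{\hat\theta}-F_{\theta_0}\|_1\ge\int\operatorname{dist}(y,\Gamma)\,d\hat\theta(y)\ge c\ell m^{-17},$$
and (5) completes the proof. □

The kernel (3) satisfies the covering bound $C\delta^{-2}$ of [9, Lemma 3], as does every kernel of bounded variation. To see this, write $k_0=k_1-k_2$ with $k_1,k_2$ bounded and non-decreasing, and let $Q$ be a probability measure. Slicing the range of the monotone function $y\mapsto\int(k_1+k_2)(x-y)\,dQ(x)$ divides $[0,1]$ into $O(\delta^{-2})$ intervals. On each of them the translates are within $\delta^2$ in $L_1(Q)$, and so within $C\delta$ in $L_2(Q)$.

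Truncation at $f_0=n^{-1/2}$ allows $\rho_n\asymp n^{1/4}$, and (1) with $w=2$ becomes $n^{-1/4}$. Theorem 1 thus shows that the power of $\rho_n$ in (1) cannot be lowered for $w=2$, even among convolution models with minimax rate $n^{-1/3}$. We have not optimized the power of the logarithm.

The density of $\theta_0$ is not bounded away from zero. The example in the next section has the uniform mixing distribution used in [9].

## 3. CONVOLUTION MODEL WITH A SMOOTH KERNEL

For $s>0$ put $d=\lceil s\rceil$. Let $\Lambda^s$ be the space of functions on $\mathbb R$ with bounded derivatives of orders $0,\dots,d-1$, the last of which is Hölder of order $s-d+1$. Thus $s=1$ corresponds to Lipschitz kernels.

**Theorem 2.** *If $k_0\in\Lambda^s$, then for all $n\ge2$*
$$\hat r_n\le C(r_n\log n)^{(2s+1)/(2s+2)}.$$
*In particular, by (2), $\hat r_n/r_n\le Cn^{1/(4s+4)}\log n$.*

**Theorem 3.** *For every $s>0$ there are a kernel $k_0\in\Lambda^s$ of bounded variation and a sequence of sample sizes tending to infinity along which $r_n=n^{-1/2+o(1)}$ and, for the uniform mixing distribution,*
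$$h(\hat f_n,f_0)=n^{-(2s+1)/(4s+4)+o_P(1)}.$$
*Along this sequence, $\hat r_n/r_n=n^{1/(4s+4)+o(1)}$.*

We begin with an approximation lemma. Its proof combines Beck's partial colouring argument [2] with the monotonicity of local entropy of convex sets, used for density classes in [10].

**Lemma 4.** *Let $k_0\in\Lambda^s$, $n\ge2$ and $\Delta=C_0r_n\log n$, with $C_0$ large enough. There is a set $\mathcal S\subset\mathcal F$ with $\log|\mathcal S|\le n\Delta^2$ such that every $f\in\mathcal F$ is uniformly within $1/n$ of a convex combination of elements $g\in\mathcal S$ satisfying $h(f,g)\le\Delta$.*

*Proof.* First let $f=\sum_{i=1}^Nw_ik_i$ be a mixture of $N$ translates $k_i$ of $k_0$. For $z\in\mathbb R^N$ put
$$\bar z=\sum w_iz_i,\qquad u_z=\sum z_iw_i(k_i-f),\qquad|z|_f^2=\int u_z^2/f.$$
For $z$ in the cube $Q=[-1/4,1/4]^N$, the function $f+u_z=\sum w_i(1+z_i-\bar z)k_i$ belongs to $\mathcal F$ and lies between $f/2$ and $3f/2$. Two such densities have squared Hellinger distance at least $|z-z'|_f^2/12$ and Kullback–Leibler divergence at most $2|z-z'|_f^2$.

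Let $\delta=10r_n$, and consider a $\delta$-separated subset of $Q$ inside a ball of radius $2\delta$, in the seminorm $|\cdot|_f$. A nearly minimax estimator identifies its elements with error probability at most $1/2$. By Fano's lemma and (2), the subset has at most $\exp(Cnr_n^2)$ elements. Contraction towards the center extends this bound to $t$-separated subsets of balls of radius $2t$ centered in $Q$, for all $t\ge\delta$. Iterating over dyadic $t$, we cover $Q$ by $\exp(Cnr_n^2\log n)$ balls of radius $\delta$.

For $N\ge8$, the Varshamov–Gilbert lemma provides $2^{N/8}$ vertices of $Q$, any two of which differ in at least $N/8$ coordinates. Suppose that $N>N_0=Cnr_n^2\log n$, with $C$ large. Then two of these vertices, $z$ and $z'$, lie in the same ball, have the same coordinate sum, and satisfy $\bar z\bar z'\ge0$. The vector $\chi=2(z-z')\in\{-1,0,1\}^N$ takes each of the values $\pm1$ at least $N/16$ times. Moreover, $|\bar\chi|\le1/2$ and $|\chi|_f\le4\delta$. Define
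$$f_\pm=\frac{\sum w_i(1\pm\chi_i)k_i}{1\pm\bar\chi}=f\pm\frac{u_\chi}{1\pm\bar\chi}.$$
Then $f$ is a convex combination of $f_+$ and $f_-$. Each is a mixture of at most $15N/16$ translates, and $h(f,f_\pm)\le6\delta$.

Now take any $f\in\mathcal F$. Since $k_0$ is Hölder continuous, moving the mixing distribution to a grid of $n^C$ points changes $f$ by at most $1/(2n)$. After $O(\log n)$ rounds of splitting, we obtain a convex combination of mixtures with at most $N_0$ atoms on the grid, all within Hellinger distance $Cr_n\log n$ of $f$. Round their weights to multiples of $n^{-C}$, keeping the total mass, with a further uniform error at most $1/(2n)$. There are at most $\exp(CN_0\log n)$ rounded mixtures, and they form $\mathcal S$. By (2), both roundings cost at most $Cr_n$ in Hellinger distance. □

*Proof of Theorem 2.* We may assume $\Delta\le1$. All functions below are defined on $[0,2]$. Put
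$$\eta=\Delta^{2/(s+1)},\qquad L=\eta^{-1/2},\qquad\sigma=L\Delta^2=\Delta^{(2s+1)/(s+1)}.$$
For $g\in\mathcal S$ let $\mathcal S_g=\{g'\in\mathcal S:h(g,g')\le2\Delta\}$. We first find $e_g\ge0$ such that
$$g'\le2d\,g+e_g\quad\text{for all }g'\in\mathcal S_g,\qquad\int e_g\le CL\sigma.\tag{11}$$

Divide $[0,2]$ into $O(1/\eta)$ intervals of length at most $\eta$. On each, every $g'$ is within $C\eta^s$ of a Taylor polynomial of degree less than $d$. Among these polynomials choose a basis of their span with maximal absolute determinant. Let it come from $g_1,\dots,g_{d'}\in\mathcal S_g$, where $d'\le d$. By Cramer's rule, all the polynomials have coordinates in $[-1,1]$ in this basis. Thus, on the interval,
$$g'\le\sum_lg_l+C\eta^s\le2d\,g+2\sum_l(\sqrt{g_l}-\sqrt g)^2+C\eta^s.$$
The last two terms define $e_g$ there and have integral at most $C\Delta^2$. Summing over the intervals proves (11).

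Put $q_g=g+f_0+e_g/L+1/n$ and $\xi_{g,g'}=(g'-g)/q_g$. Let $g$ be one of the elements representing $\hat f_n$ in Lemma 4, so that all the others belong to $\mathcal S_g$. Concavity of the logarithm gives
$$0\le P_n\log\frac{\hat f_n+f_0}{2f_0}\le P_n\log\frac{q_g}{2f_0}+\max_{g'\in\mathcal S_g}P_n\xi_{g,g'}.\tag{12}$$

We bound the terms on the right for fixed $g$ and $g'\in\mathcal S_g$, writing $h_g=h(g,f_0)$. By (11),
$$|\xi_{g,g'}|\le CL,\qquad P\xi_{g,g'}^2\le\int\frac{(g'-g)^2}{q_g}\le C\sigma,\qquad\int\frac{(q_g-2f_0)^2}{q_g}\le C(h_g^2+\sigma).$$
Since $\int(g'-g)=0$, the Cauchy–Schwarz inequality yields
$$P\xi_{g,g'}=\int\frac{(g'-g)(2f_0-q_g)}{2q_g}\le C\sqrt\sigma\,h_g+C\sigma.$$
By Bernstein's inequality, $P_n\xi_{g,g'}$ satisfies a bound of the same form, except with probability $e^{-3n\Delta^2}$.

Next, $h((g+f_0)/2,f_0)\ge h_g/4$, so $h(q_g/2,f_0)\ge h_g/4-C\sqrt\sigma$. Therefore
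$$\int\sqrt{q_gf_0/2}\le1+C\sigma-ch_g^2.$$
Markov's inequality, applied to $\prod_i\sqrt{q_g/(2f_0)}\,(X_i)$, gives $P_n\log(q_g/(2f_0))\le C\sigma-ch_g^2$, except with probability $e^{-3n\Delta^2}$.

These bounds hold for all $g,g'$ simultaneously, except with probability $2e^{-n\Delta^2}\le C/n$. Then (12) implies $h_g\le C\sqrt\sigma$, and hence $h(\hat f_n,f_0)\le C\sqrt\sigma$. The constants do not depend on $f_0$, so $\hat r_n^2\le C\sigma$. □

The kernel of Theorem 3 is built by repeating one perturbation. In the rest of the section, a non-negative function is identified with the kernel obtained by normalizing it. Write $\gamma=(2s+1)/(4s+4)$.

**Lemma 5.** *Let $k\ge0$ be a non-zero $C^\infty$ function supported in $[4a,1]$, where $a>0$, and let $0<\varepsilon<1/(4s+4)$. For large $n$ there are $C^\infty$ functions $v_n\ge0$, supported in $[a,3a]$ and tending to zero in $\Lambda^s$ and in variation, with the following property. For the kernel $k+v_n$ we have $r_n<n^{-1/2+2\varepsilon}$ and, under the uniform mixing distribution,*
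$$P\big(\text{every MLE satisfies }h(\hat f_n,f_0)>n^{-\gamma-2\varepsilon}\big)\longrightarrow1.$$

*Proof.* Constants in this proof depend only on $k,a,s,\varepsilon$. Put
$$\ell=n^{-\varepsilon},\qquad\eta=n^{-1/(s+1)},\qquad\tau=\ell\eta^s,\qquad\sigma=\ell n^{-2\gamma}.$$
These quantities satisfy
$$\tau\eta=\ell/n,\qquad n\sigma^2/\tau=\ell\to0,\qquad n\sigma\ell\to\infty,\qquad\eta/\ell\to0.\tag{13}$$
With $\beta(u)=\varphi(u-3)$, define
$$v_n(2a+x)=\sigma\ell^{-1}\beta(x/\ell)+\tau\varphi(x/\eta).$$
We call the two terms the bump and the peak. The $\Lambda^s$-norm and the variation of $v_n$ are at most $C(\sigma\ell^{-1-s}+\ell)\to0$. Let $K=k+v_n$ and $Z=\int K$.

*The minimax error.* The peak has integral at most $2/n$. Without it, the $q$-th derivative of $K$ is bounded by $C_q\ell^{-q}$. Every mixture is therefore within $C/n$ in $L_1$ of a bounded piecewise polynomial of degree $\lceil1/\varepsilon\rceil$ on a fixed grid of mesh $\ell^2$. Rounding the coefficients gives $H(Cn^{-1/2},\mathcal F,h)\le C\ell^{-2}\log n$. By (C), $r_n<n^{-1/2+2\varepsilon}$ for large $n$.

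*The sample.* Put $Y_i=(X_i-2a)/\ell$ and $B(u)=\int_{-\infty}^u\beta$. For bounded $u$,
$$Zf_0(2a+\ell u)=\sigma B(u)+O(\tau\eta).$$
By (13), the measures $\nu_n=\frac Z{n\sigma\ell}\sum_i\delta_{Y_i}$, restricted to $[-1,9]$, converge weakly in probability to $B(u)\,du$. Choose events of probability tending to one on which this convergence is uniform and $\min_if_0(X_i)\ge n^{-2}$.

We claim that on these events, for large $n$, every MLE satisfies $h^2(\hat f_n,f_0)>\sigma\ell^2=n^{-2\gamma-3\varepsilon}$. This implies the lemma. Suppose that the claim fails along a sequence of samples and maximizers $\hat\theta$. We pass to subsequences freely.

*The local limit of $\hat\theta$.* Define measures on $[0,\infty)$ by $\mu_n(E)=\hat\theta(\ell E)/\ell$. For bounded $u$, the function $\sigma^{-1}K*\hat\theta(2a+\ell u)$ equals $\beta*\mu_n(u)$ plus the contribution of the peak. The latter has integral $O(1/(n\sigma))=o(1)$. The assumed Hellinger bound thus gives $\beta*\mu_n\to B$ locally in $L_1$.

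Hence the $\mu_n$ are locally bounded, and a vague limit $\mu$ satisfies $\beta*\mu=B$. As $B$ is bounded, $\mu$ has uniformly bounded mass on unit intervals. Taking Laplace transforms shows that $\mu$ is Lebesgue measure on $[0,\infty)$.

*The optimality conditions.* Put $q_i=1/(K*\hat\theta)(X_i)$ and $W(y)=n-\sum_iq_ik(X_i-y)$. By (A),
$$W(y)\ge\sum_iq_iv_n(X_i-y)\quad\text{on }[0,1],\quad\text{with equality }\hat\theta\text{-a.e.}\tag{14}$$
Applying (A) to $f_0$ gives $\sum q_i\le Cn^3$, so every fixed derivative of $W$ is $O(n^3)$. By Taylor's formula, the non-negative function
$$W_n(u)=\frac{Z\,W(\ell u)}{n\sigma}$$
differs by $o(1)$ on $[0,10]$ from a polynomial $\pi_n$ of degree at most $\lceil3/\varepsilon\rceil$.

Let $\psi$ be continuous and supported in $(0,5)$. The equality in (14) gives
$$\int\psi W_n\,d\mu_n=\frac Z{n\sigma\ell}\sum_i\int\psi(y/\ell)\,q_iv_n(X_i-y)\,d\hat\theta(y).\tag{15}$$
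Only observations with $Y_i\in[-1,9]$ contribute. For them $k*\hat\theta(X_i)=0$, so $q_iv_n(X_i-y)\,d\hat\theta(y)$ is a probability measure. Hence (15) is bounded.

Taking a non-zero $\psi\ge0$, we get $\int\psi|\pi_n|\,d\mu_n=O(1)$. It follows that the $\pi_n$ are bounded on $[0,10]$. Otherwise, division by their supremum norms would produce a non-zero limit polynomial vanishing on $\{\psi>0\}$. We may thus assume that $W_n$ converges uniformly to a polynomial $\pi$.

For $Y_i\in[0,9]$, inequality (14) at $y=\ell Y_i$ now gives $\tau q_i\le Cn\sigma$. The share of the bump in the $i$-th probability measure in (15) is therefore
$$q_i\sigma\,(\beta*\mu_n)(Y_i)\le Cn\sigma^2/\tau\longrightarrow0.$$
The rest of this measure comes from the peak and is carried by $|y/\ell-Y_i|\le\eta/\ell$. Also $\nu_n[-1,0]\to0$. The right side of (15) is thus $\int\psi\,d\nu_n+o(1)$, and in the limit $\int\psi\pi=\int\psi B$.

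So $\pi=B$ on $(0,5)$. This is impossible, because $B$ vanishes on $(0,2)$ and is positive on $(4,5)$. □

*Proof of Theorem 3.* For fixed $n$, the conclusions of Lemma 5 are stable under small uniform perturbations within the continuous kernels on $[0,1]$. Indeed, $r_n$ is continuous in the kernel, since the sample distributions and the target densities change little, uniformly in $\theta$. The likelihood and the Hellinger error are jointly continuous in the kernel and in $\theta$, and $\Theta$ is weakly compact. Thus, if for a given sample all maximizers have error greater than $t$, this remains true for nearby kernels. By Fatou's lemma, the probability of that event is lower semicontinuous in the kernel.

Start from a smooth density supported in $[1/2,1]$, and take $\varepsilon_j\downarrow0$. At stage $j$, apply Lemma 5 to the function already constructed, with $a=4^{-j}/2$ and $\varepsilon=\varepsilon_j$. Choose $n_j>n_{j-1}$ so large that the probability in the lemma exceeds $1-1/j$. We also require the added function to have $\Lambda^s$-norm and variation at most $2^{-j}$, and to be so small that the sum of all later additions preserves the conclusions of every earlier stage.

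The normalized limit $k_0$ belongs to $\Lambda^s$ and has bounded variation. For $n=n_j$ it satisfies $r_n<n^{-1/2+2\varepsilon_j}$, and $h(\hat f_n,f_0)>n^{-\gamma-2\varepsilon_j}$ with probability at least $1-1/j$. The opposite bounds follow from (2) and Theorem 2. □

The exponent $\gamma$ is the exponent of $n$ in (1) for $w=1/s$. For Lipschitz kernels, the supremum-norm covering bound of order $\delta^{-1}$ discussed in [9] does hold. In that case Theorem 3 shows that the rate $n^{-3/8}$ of [6, 7] occurs, up to $n^{o(1)}$, at sample sizes where another estimator has an almost parametric error. For $s<1/2$ we have $\gamma<1/3$, so the rate of [9] does not extend to continuous kernels of bounded variation even under uniform mixing. Finally, for a kernel that is $C^\infty$ on the line and supported in $[0,1]$, Theorem 2 gives $\hat r_n/r_n=n^{o(1)}$.
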